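# Gaussian drift inference without ergodicity for linear regime-switching jump diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a $d$-dimensional jump diffusion whose affine drift is switched by an exogenous Markov chain with $m\ge2$ states. State and regime are sampled with mesh $h_n\to0$, where $nh_n\to\infty$ and $nh_n^2\to0$. The Brownian part is nondegenerate. The unknown Lévy measures have finite second moments and arbitrary activity. No stability or ergodicity is assumed. Suppose that the drift matrices have no common nontrivial invariant subspace. We prove that a studentized Huber estimator of these matrices is asymptotically standard normal for every such noise if and only if no basis makes all the matrices skew-symmetric. Outside this exception, one Gaussian confidence region serves mean-square stable, infinite-variance stationary, critical and explosive systems. The convergence is locally uniform on an open set of drift matrices of full Lebesgue measure, including across the stability boundary. The estimator is efficient at almost every drift parameter, even against estimators that use the continuous record.

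## 1. Introduction

Markovian switching lets a stochastic differential equation alternate between stable and unstable dynamics; see Mao and Yuan (2006) and Yin and Zhu (2010). Depending on the balance between the regimes, the solution may have light tails, Pareto tails (de Saporta and Yao, 2005), or no stationary law. A statistician who is estimating the drift does not know in advance which case holds.

We consider the $\mathbb R^d$-valued process

$$
dX_t=(A_{Z_t}X_t+b_{Z_t})\,dt+a_{Z_t}\,dW_t+\sum_{i=1}^m\int z\,\mathbf 1_{\{Z_{t-}=i\}}\,\widetilde N_i(dt,dz),\tag{1.1}
$$

where

- $Z$ is a Markov chain on $S=\{1,\dots,m\}$, $m\ge2$, with irreducible generator $Q=(q_{ii'})$, stationary law $\pi$ and any initial law;
- $W$ is a $d$-dimensional Wiener process, and $\widetilde N_i$ is a compensated Poisson random measure with Lévy measure $\nu_i$;
- $Z,W,N_1,\dots,N_m$ are independent, and $X_0$ is deterministic.

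The data are $(X_{t_j},Z_{t_j})_{j=0}^n$, with $t_j=jh_n$ and horizon $T_n=nh_n$. The target is $A=(A_1,\dots,A_m)$. Everything else is an unknown nuisance.

Our starting point is Cheng (2026a), who treats $d=1$ with a possibly nonlinear drift. That paper proves joint asymptotic normality of jump-filtered drift and diffusion estimators. It assumes locally stable jumps of index in $(1,8/5)$, a horizon restriction stronger than $nh_n^2\to0$, and exponential ergodicity with all polynomial moments. The last assumption is also used in Cheng (2026b). In (1.1) it excludes every system with even one unstable regime. Indeed, if $A_i$ has an eigenvalue with real part $\lambda>0$, then a sojourn of length $t$ has probability $e^{q_{ii}t}$ and amplifies by $e^{\lambda t}$, so high moments are unbounded.

Experience without switching suggests that no single theory should survive the loss of ergodicity. At a unit root the $t$-ratio is not Gaussian (Dickey and Fuller, 1979), and Gaussian intervals are not uniformly valid nearby (Mikusheva, 2007). With an explosive root, the least-squares limit depends on the noise law (Anderson, 1959). With repeated explosive roots, least squares can be inconsistent (Phillips and Magdalinos, 2013).

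For observed switching, Sattar et al. (2021) and Sayedana et al. (2021) obtain error bounds in discrete time under mean-square or average stability. The closest precedent for a Gaussian limit on both sides of a stability boundary is the scalar random-coefficient autoregression of Aue and Horváth (2011). There the coefficient is unobserved, acts as noise, and keeps the rate at $\sqrt n$. Here the switching is observed, and the information is random and may be concentrated on a few short excursions. Table 1 summarizes the comparison.

**Table 1.** Related results on drift and autoregressive coefficients.

| Reference | Random coefficients | Stability assumed | Conclusion |
|---|---|---|---|
| Gloter et al. (2018) | None | Ergodicity | Efficient jump filtering; finite-variation jumps |
| Aue and Horváth (2011) | Unobserved, scalar, i.i.d. | None | Normality at rate $\sqrt n$ |
| Sattar et al. (2021); Sayedana et al. (2021) | Observed, Markov | Mean-square or average | Error bounds |
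| Cheng (2026a) | Observed, Markov | Ergodicity, all moments | Normality; $d=1$, activity below $8/5$ |
| This paper | Observed, Markov | None | Criterion for normality; irreducible affine drift, any $d$, any activity |

Our main result concerns families $A$ with no common nontrivial invariant subspace. Among them, the only obstruction to Gaussian inference is that all $A_i$ are skew-symmetric in one basis. For $d=1$ this means $A_1=\dots=A_m=0$. In particular, a zero Lyapunov exponent is not by itself an obstruction. Away from the exceptional families, the Gaussian limit is locally uniform in $A$.

The estimator is a regime-wise regression with the loss of Huber (1964) and a shrinking cutoff. This is a convex form of the jump filtering of Mai (2014), Gloter et al. (2018) and Cheng (2026a). A free intercept absorbs the compensator of the removed jumps. Filtering makes each innovation nearly Gaussian, which matters when the informative part of the record is too short to average out the jumps.

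The main difficulty is the dependence between the score and its normalization. We cannot appeal to a deterministic norming as in Lai and Wei (1982). For an explosive autoregression, Anderson (1959) uses the fact that early noise determines the regressor while late noise supplies the score. We replace "early" and "late" by two random sets determined by the regime path. We show that such a separation exists whenever an irreducible, nonexceptional system is not mean-square stable. No limit law for the information is needed.

Section 2 states the assumptions, and Section 3 gives the estimator and the results. Section 4 contains the proofs. Appendix A proves the auxiliary lemmas on random matrix products and discretization.

## 2. Notation and assumptions

### 2.1. Notation

Write $h=h_n$, $T=T_n$, $\bar T=\lfloor T\rfloor$, $x_j=X_{t_{j-1}}$ and $\Delta_jX=X_{t_j}-x_j$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $v^{\otimes2}=vv^\top$. The lower triangular Cholesky factor of $M$ is $\operatorname{chol}M$. For random positive definite matrices, $M_n\sim M_n'$ means
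$$\sup_{v\neq0}\bigl|v^\top M_nv/v^\top M_n'v-1\bigr|\xrightarrow{p}0 .$$

We write $\mathbb P_i$ and $\mathbb P_{x,i}$ for the laws started from $Z_0=i$ and $(X_0,Z_0)=(x,i)$. The filtration generated by $Z$ and the noise is $(\mathcal F_t)$. "With high probability" means with probability tending to one. Positive constants $c,C$ may change from line to line.

The propagator is defined by $\partial_t\Phi(t,s)=A_{Z_t}\Phi(t,s)$ and $\Phi(s,s)=I$. Put $\Phi_t=\Phi(t,0)$. If $\omega>\max_i\|A_i\|$, then $\|\Phi(t,s)^{\pm1}\|\le e^{\omega(t-s)}$.

We use the inequality of Anderson (1955): a centered Gaussian vector $Y$ satisfies $\mathbb P(|Y+v|\le r)\le\mathbb P(|Y|\le r)$ for all $v$ and $r$.

### 2.2. Assumptions

**Assumption 2.1 (Noise).** For each $i$, the matrix $\Sigma_i=a_ia_i^\top$ is positive definite and $\int|z|^2\nu_i(dz)<\infty$.

Without changing the law of the data, we take $a_i=\operatorname{chol}\Sigma_i$.

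**Assumption 2.2 (Sampling and cutoff).** We have $h\to0$, $T\to\infty$ and $nh^2\to0$. The deterministic cutoff $u=u_n$ satisfies $u\to0$ and $K:=u/\sqrt h\to\infty$.

**Definition 2.3.** The family $A$ is *irreducible* if $\{0\}$ and $\mathbb R^d$ are the only subspaces invariant under all $A_i$. It is *neutral* if $A_i^\top P+PA_i=0$ for all $i$ and one positive definite matrix $P$. Let $\mathcal O$ be the set of irreducible families that are not neutral.

**Remark 2.4.** The set $\mathcal O$ is open. Indeed, reducible families form a closed set. A limit of neutral families satisfies the defining equation with some semidefinite $P\ne0$, whose kernel is invariant, so it is neutral or reducible.

The complement of $\mathcal O$ is Lebesgue null. Neutral families consist of traceless matrices. Reducible families fail to generate the full matrix algebra, which is a proper algebraic condition when $m\ge2$.

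To describe the possible long-run behaviors, put $M_t(p)=\max_i\mathbb E_i\|\Phi_t\|^p$. This quantity is submultiplicative in $t$. Define

$$
\Lambda(p)=\lim_{t\to\infty}\frac{\log M_t(p)}t=\inf_{t>0}\frac{\log M_t(p)}t,\qquad \kappa=\sup\{p>0:\Lambda(p)<0\},
$$

with $\sup\emptyset=0$. The function $\Lambda$ is convex, satisfies $|\Lambda(p)|\le\omega p$, and is negative on $(0,\kappa)$.

The case $\kappa>2$ is mean-square stability. The case $0<\kappa\le2$ corresponds to a stationary solution with infinite variance. By Jensen's inequality, $\kappa=0$ whenever the top Lyapunov exponent is zero or positive. We make no assumption on $\kappa$.

## 3. Estimation and main results

### 3.1. Jump-filtered regression

Let $\mathcal J_i=\{j\le n:Z_{t_{j-1}}=Z_{t_j}=i\}$ and $n_i=|\mathcal J_i|$. Let $\bar x_i$ be the mean of $x_j$ over $\mathcal J_i$, and put

$$
\Gamma_i=h\sum_{j\in\mathcal J_i}x_j^{\otimes2},\qquad G_i=h\sum_{j\in\mathcal J_i}(x_j-\bar x_i)^{\otimes2},\qquad L_i=\operatorname{chol}G_i .
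$$

Let $\rho_u(y)=|y|^2/2$ for $|y|\le u$, and $\rho_u(y)=u|y|-u^2/2$ otherwise. Its gradient $\psi_u$ is the projection onto the ball of radius $u$. Define

$$
(\widehat B_i,\widehat c_i)\in\operatorname*{argmin}_{B\in\mathbb R^{d\times d},\,c\in\mathbb R^d}\ \sum_{j\in\mathcal J_i}\rho_u(\Delta_jX-hBx_j-c).\tag{3.1}
$$

Let $\widehat r_j$ be the residuals of this fit. Set

$$
\widehat A_i=\frac1h\log(I+h\widehat B_i),\qquad \widehat\Sigma_i=\frac1{n_ih}\sum_{j\in\mathcal J_i}\psi_u(\widehat r_j)^{\otimes2},\qquad \widehat a_i=\operatorname{chol}\widehat\Sigma_i,
$$

where the logarithm is given by its power series. The studentized error is

$$
\mathbb T_i=\widehat a_i^{-1}(\widehat A_i-A_i)L_i .
$$

Any matrix left undefined by these formulas is set equal to $I$. In the results below, this happens with vanishing probability.

### 3.2. Gaussian inference in every stability phase

For integers $0\le k\le\bar T$, put

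$$
U_k=\sum_{l=0}^k\|\Phi(k,l)\|,\qquad V_k=\sum_{l=k}^{\bar T}\|\Phi(l,k)\|,\qquad \lambda_n=\min_i\lambda_{\min}(\Gamma_i).
$$

Given $Z$, the quantity $U_k$ bounds the size of the state near time $k$. The quantity $V_k$ bounds the later effect of noise entering near time $k$.

**Proposition 3.1 (Separation).** *Suppose Assumptions 2.1 and 2.2 hold and $A=A^{(n)}\to A^\star\in\mathcal O$, where $\kappa(A^\star)\le2$. There is a $\sigma(Z)$-measurable set $\mathcal K\subset\{0,\dots,\bar T\}$ such that*

$$
|\mathcal K|=o_p(T),\qquad D:=\sum_{k\notin\mathcal K}U_k^2+\sum_{k\in\mathcal K}V_k^2=o_p(\lambda_n).
$$

Thus the blocks in $\mathcal K$ carry almost all the information, while the noise entering in these blocks has almost no effect on it.

**Theorem 3.2 (Gaussian dichotomy).** *Suppose Assumption 2.2 holds.*

*(i) Fix $Q$, the initial condition and $(b_i,a_i,\nu_i)_{i\in S}$ satisfying Assumption 2.1. Uniformly for $A$ in compact subsets of $\mathcal O$, we have $\widehat\Sigma_i\xrightarrow{p}\Sigma_i$ and*

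$$
(\mathbb T_1,\dots,\mathbb T_m)\xrightarrow{\mathcal L}N(0,I_{md^2}).\tag{3.2}
$$

*(ii) Let $A$ be irreducible and neutral, with $P$ as in Definition 2.3. Then (3.2) fails when $b_i=0$, $\nu_i=0$ and $\Sigma_i=P^{-1}$ for all $i$.*

### 3.3. Confidence regions and efficiency

For $j\in\mathcal J_i$, put $\varepsilon_j=h^{-1/2}(X_{t_j}-e^{hA_i}x_j)$. Given $Z$, the innovations from intervals spent entirely in regime $i$ are i.i.d.

**Corollary 3.3.** *Suppose Assumptions 2.1 and 2.2 hold and $A\in\mathcal O$.*

*(i) For fixed nonzero $v,w\in\mathbb R^d$, locally uniformly in $A$,*

$$
\sum_i\|\mathbb T_i\|_F^2\xrightarrow{\mathcal L}\chi^2_{md^2},\qquad \frac{v^\top(\widehat A_i-A_i)w}{(v^\top\widehat\Sigma_iv\cdot w^\top G_i^{-1}w)^{1/2}}\xrightarrow{\mathcal L}N(0,1).
$$

*(ii) For fixed $A$, $\log\|\widehat A_i-A_i\|/\log T\xrightarrow{p}-1/(\kappa\wedge2)$. The limit is $-\infty$ if $\kappa=0$.*

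*(iii) For every bounded deterministic sequence $v_n\in\mathbb R^d$,*

$$
\Big|\frac1{n_i}\sum_{j\in\mathcal J_i}e^{\mathrm i\langle v_n,\widehat r_j\rangle/\sqrt h}\Big|-\Big|\frac1{n_i}\sum_{j\in\mathcal J_i}e^{\mathrm i\langle v_n,\varepsilon_j\rangle}\Big|=O_p(n^{-1}).
$$

**Theorem 3.4 (Efficiency).** *Suppose Assumptions 2.1 and 2.2 hold. Let $\widetilde A$ be any sequence of estimators based on $(X_t,Z_t)_{t\le T}$, possibly using $Q$, $a_i$ and $\nu_i$. For each $r>0$ and Lebesgue-almost every $(A,b)$,*

$$
\liminf_{n\to\infty}\mathbb P\Big(\sum_i\|a_i^{-1}(\widetilde A_i-A_i)L_i\|_F^2\le r\Big)\le\mathbb P(\chi^2_{md^2}\le r).
$$

*For $\widehat A$, this probability converges to the right-hand side whenever $A\in\mathcal O$.*

**Remark 3.5 (Diffusion estimation).** Drift inference uses only the consistency of $\widehat\Sigma_i$, so it needs no debiasing. Root-$n$ estimation of $\Sigma_i$ requires further assumptions on the jumps (Jacod and Reiss, 2014). Corollary 3.3(iii) shows that characteristic-function statistics of the kind used by Jacod and Todorov (2014) can be computed from the residuals in every stability phase, at a cost of order $n^{-1}$.

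**Remark 3.6 (Scope).** We do not classify reducible families. Nonlinear drift and latent regimes are also outside the results.

## 4. Proofs

Except in Section 4.3, let $A=A^{(n)}\to A^\star\in\mathcal O$, and let $\Lambda$ and $\kappa$ refer to $A^\star$. Convergence along all such sequences gives the stated local uniformity.

The probability that some grid interval contains two switches is $O(nh^2)$. We may therefore take $\mathcal J_i$ to index the intervals spent entirely in regime $i$. The ergodic theorem for $Z$ gives $n_i/n\xrightarrow{p}\pi_i$.

### 4.1. Proof of Proposition 3.1

We first give two lower bounds on the information. We then construct $\mathcal K$ separately for $\kappa>0$ and $\kappa=0$. Good blocks and the matrices $\Gamma_{i,k}$ are defined in Lemma A.3. Note that $\Gamma_i\ge\sum_{k<\bar T}\Gamma_{i,k}$.

*Step 1: a polynomial lower bound.* We claim that

$$
\mathbb P(\lambda_n\ge T^{2/p})\to1\qquad\text{for every }p>\kappa.\tag{4.1}
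$$

Apply Lemma A.3(i) with an exponent $p_1\in(\kappa,p)$ and with $R=C_1T^{1/p}$. Cut $[0,\bar T]$ into at least $cT/\log T$ windows of length $s(R)+2$. Given its past, each window has probability at least $cT^{-p_1/p}$ of ending with an $i$-good block $k$ such that $|X_k|\ge R$. With high probability some window does so. Then $\lambda_{\min}(\Gamma_i)\ge c_0R^2-C_0$, which gives (4.1) for large $C_1$.

*Step 2: a superlinear lower bound.* Since $\kappa\le2$, we have $\Lambda(2)\ge0$. Hence $M_t(2)\ge1$ under $A^\star$. By Lemma A.1(ii), $\mathbb E_i\|\Phi_t\|^2\ge c$ for all $i$ and $t$. The Brownian part $Y_t=\int_0^t\Phi(t,s)a_{Z_s}dW_s$ therefore satisfies $\mathbb E_i|Y_t|^2\ge ct$.

Given $H$, choose an integer $t$ and a number $R$ such that $\min_i\mathbb E_i(|Y_t|^2\wedge R)>H$. This inequality persists near $A^\star$. Anderson's inequality, applied given $Z$ and the jumps, yields $\mathbb E_{x,i}(|X_t|^2\wedge R)\ge H$ for all $x$ and $i$. By Lemma A.3(ii),

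$$
\mathbb E[\lambda_{\min}(\Gamma_{i,k})\wedge R\mid\mathcal F_{k-t}]\ge cH-C,\qquad t\le k<\bar T,
$$

with $c,C$ independent of $H$. Apply the weak law for bounded martingale differences on each residue class of $k$ modulo $t+1$. Since $H$ is arbitrary,

$$
\lambda_n/T\xrightarrow{p}\infty.\tag{4.2}
$$

*Step 3: the case $0<\kappa\le2$.* Let $0<p<\kappa$. For some $t$ we have $M_t(p)<1$, and this persists near $A^\star$. Hence $M_t(p)\le Ce^{-ct}$ for all $t$. Minkowski's inequality, or subadditivity if $p<1$, gives $\mathbb EU_k^p\le C$ and $\mathbb E[V_k^p\mid\mathcal F_k]\le C$. Since $U_k$ is $\mathcal F_k$-measurable, $\mathbb E(U_kV_k)^p\le C$. Consequently,

$$
\sum_kU_kV_k=O_p(T^{1/(p\wedge1)}).
$$

If $\kappa>1$, take $p=1$ and use (4.2). If $\kappa\le1$, take $p\in(\kappa/2,\kappa)$ and use (4.1). In both cases the sum is $o_p(\lambda_n)$.

By (4.2), there is a deterministic sequence $r_n\to\infty$ with $Tr_n^2=o_p(\lambda_n)$. Put $\mathcal K=\{k:U_k>V_k\vee r_n\}$. Then

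$$
\mathbb E|\mathcal K|\le CTr_n^{-p},\qquad D\le(\bar T+1)r_n^2+\sum_kU_kV_k=o_p(\lambda_n).
$$

*Step 4: the largest excursion when $\kappa=0$.* Put $\bar U=\max_kU_k$. Choose, measurably in $(Z_s)_{s\le k}$, an index $l\le k$ and a unit vector $v$ that maximize $|\Phi(k,l)v|$. Write $w_k=\Phi(k,l)v$. Then

$$
|w_k|\ge U_k/(\bar T+1),\qquad |\Phi(k',k)w_k|\le\bar U\quad\text{for integers }k\le k'\le\bar T.\tag{4.3}
$$

Fix $H>0$. We show that, with high probability, for all integers $r\ge0$,

$$
\#\{k:U_k\ge2^r\}>\sqrt T\quad\Longrightarrow\quad\bar U\ge2^rT^H.\tag{4.4}
$$

Apply Lemma A.3(i) with $R=T^{H+2}$ and $p=1/(4H+8)$, and let $s=s(R)\le C\log T$. For fixed $r$, select successively the integer stopping times $k$ at which $U_k\ge2^r$, keeping them at least $s$ apart. At each such time, the event $|\Phi(k+s,k)w_k|\ge R|w_k|$ has conditional probability at least $cT^{-1/4}$. If this event occurs and $k+s\le\bar T$, then (4.3) gives $\bar U\ge2^rT^H$.

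The premise of (4.4) provides at least $\sqrt T/s-1$ such trials. So the implication fails with probability at most $\exp(-cT^{1/4}/\log T)$. Only $O(T)$ values of $r$ are relevant, because $\bar U\le(\bar T+1)e^{\omega T}$. A union bound proves (4.4). Taking $r=0$ shows that $\bar U$ exceeds each fixed power of $T$ with high probability.

*Step 5: separation when $\kappa=0$.* We claim that, for some constant $q\ge2$, with high probability

$$
\max_kU_kV_k\le T^q\bar U,\qquad \lambda_n\ge T^{-q}\bar U^2.\tag{4.5}
$$

Apply Lemma A.1(i) at time $k$, to the vector $w_k/|w_k|$, with horizon $\bar T-k$ and $\epsilon=T^{-2/\delta}$. By (4.3) and a union bound, with high probability

$$
e^\omega\bar U\ge T^{-2/\delta}U_kV_k/(\bar T+1)^2\qquad\text{for all }k.
$$

This is the first inequality in (4.5).

For the second, let $k^*$ be the first maximizer of $U_k$, and put $\ell=\lceil C_1\log T\rceil$ with $C_1$ large. Each of the following holds with high probability.

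- We have $k^*\ge\ell$. Otherwise $\bar U\le\ell e^{\omega\ell}$, contrary to Step 4.
- We have $|X_{k^*}|\ge\bar U/T^2$. Indeed, given $Z$, the vector $X_{k^*}$ has an independent Gaussian summand whose standard deviation in some direction is at least $c|w_{k^*}|\ge c\bar U/(\bar T+1)$.
- For each $i$, every run of $\ell$ consecutive blocks contains an $i$-good block. This follows from Lemma A.3(ii) and a union bound.
- We have $\max_{k<\bar T}|X_{k+1}-\Phi(k+1,k)X_k|\le T$, by Chebyshev's inequality.

Take an $i$-good block $k\in[k^*-\ell,k^*)$. Then $|X_k|\ge e^{-\omega\ell}\bar U/T^2-\ell T$. The last term is negligible by Step 4. This proves (4.5).

Now put $\mathcal K=\{k:U_k>T^{-q}\bar U\}$. By (4.5), $V_k\le T^{2q}$ on $\mathcal K$, and so

$$
D\le(\bar T+1)(T^{-q}\lambda_n+T^{4q})=o_p(\lambda_n).
$$

Finally, use (4.4) with $H=q+1$ and with the integer $r$ for which $2^r\le T^{-q}\bar U<2^{r+1}$. Its conclusion is false for $T>2$. Hence $|\mathcal K|\le\sqrt T$ with high probability. ∎

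### 4.2. Proof of Theorem 3.2(i)

We approximate the normalized regressors by predictable ones and derive limits for weighted sums. We then expand the contrast and pass through the matrix logarithm. Unless indicated otherwise, sums over $j$ run over $\mathcal J_i$.

Variation of constants gives $\varepsilon_j=a_{i,n}\xi_j+\eta_j$. Here $a_{i,n}\xi_j$ is the rescaled Brownian integral, $a_{i,n}\to a_i$ is the Cholesky factor of its covariance, and $\xi_j\sim N(0,I)$. The term $\eta_j$ collects $b_i$ and the compensated jumps. Given $Z$, the pairs $(\xi_j,\eta_j)$ are independent, and their law depends only on $i$ and $n$. Put

$$
y_j=\sqrt h\,L_i^{-1}(x_j-\bar x_i),\qquad \Xi_i=\sum_j\xi_jy_j^\top,\qquad \boldsymbol\Gamma_i=h\sum_j\binom1{x_j}^{\otimes2}.
$$

Below, $\zeta_j=g_n(\xi_j,\eta_j)$ denotes centered real variables with variance $\sigma_n^2$, where $g_n$ is deterministic. Similarly, $\chi_j$ denotes indicators of the same form with $\mathbb E\chi_j\to0$.

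*Step 1: predictable approximation.* We construct the following objects:

- a filtration $(\mathcal H_j)$ with $\sigma(Z)\subset\mathcal H_0$;
- a $\sigma(Z)$-measurable set of *active* indices, for which $(\xi_j,\eta_j)$ is $\mathcal H_j$-measurable and, given $Z$, independent of $\mathcal H_{j-1}$;
- $\mathcal H_{j-1}$-measurable vectors $y_j^0$ that vanish at inactive indices;
- $\mathcal H_0$-measurable Cholesky factors $L_i^0$.

With $y_j'=\sqrt h\,(L_i^0)^{-1}(x_j-\bar x_i)$, they will satisfy

$$
\sum_j(y_j^0)^{\otimes2}\xrightarrow{p}I,\qquad\sum_j|y_j'-y_j^0|^2\xrightarrow{p}0,\qquad\sum_j\zeta_j(y_j'-y_j^0)=o_p(\sigma_n).\tag{4.6}
$$

We also show that

$$
\lambda_{\min}(\boldsymbol\Gamma_i)\xrightarrow{p}\infty.\tag{4.7}
$$

*Suppose that $\kappa\le2$.* Call $j\le n$ active if $\lfloor t_{j-1}\rfloor\in\mathcal K$. Let $X^0$ solve (1.1) with $W$ and all $\widetilde N_i$ switched off on active intervals. Put $x_j^0=X^0_{t_{j-1}}$ for active $j$, and $x_j^0=0$ otherwise. Let $\mathcal H_0$ be generated by $Z$ and the noise on inactive intervals, and put $\mathcal H_j=\mathcal H_0\vee\mathcal F_{t_j}$. All $x_j^0$ are $\mathcal H_0$-measurable.

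For inactive $j$, we have $\mathbb E[|x_j|^2\mid Z]\le CU^2_{\lfloor t_{j-1}\rfloor}$. For active $j$, the Itô isometry bounds $\mathbb E[|x_j-x_j^0|^2\mid Z]$ by the integral of $C\|\Phi(t_{j-1},s)\|^2$ over active times $s\le t_{j-1}$. Summing over $j$ gives

$$
\mathbb E\Big[h\sum_j|x_j-x_j^0|^2\Bigm|Z\Big]\le CD.
$$

Given $Z$, the difference $x_j-x_j^0$ is predictable in the original filtration. Therefore

$$
h\sum_j|x_j-x_j^0|^2=O_p(D),\qquad\sqrt h\sum_j\zeta_j(x_j-x_j^0)=O_p(\sigma_n\sqrt D).\tag{4.8}
$$

By Proposition 3.1, $h\sum_j(x_j^0)^{\otimes2}\sim\Gamma_i$. Let $L_i^0$ be the Cholesky factor of the left-hand side, and put $y_j^0=\sqrt h\,(L_i^0)^{-1}x_j^0$. Then $D\|(L_i^0)^{-1}\|^2\xrightarrow{p}0$. There are $o_p(n)$ active indices, so the Cauchy–Schwarz inequality gives

$$
\sqrt{n_ih}\,|(L_i^0)^{-1}\bar x_i|\le n_i^{-1/2}\sum_j|y_j^0|+o_p(1)=o_p(1).\tag{4.9}
$$

Since $\sum_j\zeta_j=O_p(\sigma_n\sqrt n)$, equations (4.8) and (4.9) prove (4.6). They also show that

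$$
G_i\sim\Gamma_i,\qquad\boldsymbol\Gamma_i\sim\operatorname{diag}(n_ih,\Gamma_i).\tag{4.10}
$$

Together with (4.2), this proves (4.7).

*Suppose that $\kappa>2$.* Let every index be active, and put $\mathcal H_j=\sigma(Z)\vee\mathcal F_{t_j}$. Near $A^\star$ we have $M_t(2)\le Ce^{-ct}$. To prove convergence in probability we may take $Z$ stationary, because every initial law has a bounded density with respect to $\pi$.

Extend $Z$ and the noise to negative times. Let $X^\star$ be the solution with matrices $A^\star$ obtained by integrating from $-\infty$. It is square integrable. The pair $(X^\star,Z)$ is stationary and ergodic, as a functional of the mixing chain and the independent noise increments. Variation of constants gives

$$
\|X_t-X_t^\star\|_{L^2}\le C\bigl(e^{-ct}+\max_i\|A_i-A_i^\star\|\bigr).
$$

The ergodic theorem and $L^2$-continuity of $t\mapsto\mathbf 1_{\{Z_t=i\}}(1,X_t^\star)$ now yield

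$$
T^{-1}\boldsymbol\Gamma_i\xrightarrow{p}\mathbb E\Big[\mathbf 1_{\{Z_0=i\}}\binom1{X_0^\star}^{\otimes2}\Big].
$$

The limit is positive definite because of the Brownian part. This proves (4.7). It also gives $\bar x_i\xrightarrow{p}\mu_i$ and $G_i/T\xrightarrow{p}\bar G_i$, where the limits are deterministic and $\bar G_i$ is positive definite. Put $L_i^0=\operatorname{chol}(T\bar G_i)$ and $y_j^0=\sqrt h\,(L_i^0)^{-1}(x_j-\mu_i)$. Then $y_j'-y_j^0$ does not depend on $j$ and is $o_p(n^{-1/2})$. Hence (4.6) holds.

*Step 2: weighted sums.* The matrix $(L_i^0)^{-1}L_i$ is the Cholesky factor of $\sum_j(y_j')^{\otimes2}$. By (4.6),

$$
(L_i^0)^{-1}L_i\xrightarrow{p}I.\tag{4.11}
$$

Lenglart's inequality gives $\sum_j\zeta_jy_j^0=O_p(\sigma_n)$ and $\sum_j\chi_j|y_j^0|^2\xrightarrow{p}0$. Combining these bounds with (4.6) and (4.11), we obtain

$$
\sum_j\zeta_jy_j=O_p(\sigma_n),\qquad\sum_j\chi_j|y_j|^2\xrightarrow{p}0,\tag{4.12}
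$$

and also $\Xi_i=\sum_j\xi_j(y_j^0)^\top+o_p(1)$.

Let $F_1,\dots,F_m$ be uniformly bounded $\mathcal H_0$-measurable matrices. Multiply, in time order and over all regimes, the factors

$$
\exp\bigl\{\mathrm i\langle\xi_j,F_iy_j^0\rangle+\tfrac12|F_iy_j^0|^2\bigr\},\qquad j\in\mathcal J_i.
$$

Stop just before the running sum of $|y_j^0|^2$ exceeds $md+1$. The product is a bounded martingale, and with high probability it is never stopped. By (4.6),

$$
\mathbb E\exp\Big\{\mathrm i\sum_i\operatorname{tr}(F_i^\top\Xi_i)+\frac12\sum_i\|F_i\|_F^2\Big\}\to1.\tag{4.13}
$$

Deterministic $F_i$ give $(\Xi_1,\dots,\Xi_m)\xrightarrow{\mathcal L}N(0,I_{md^2})$.

*Step 3: expansion of the contrast.* Split the jumps at a fixed level $\epsilon>0$. An interval contains a larger jump with probability at most $C_\epsilon h$. Hence

$$
\mathbb E(|\eta_j|\wedge2K)^2\le C\int_{|z|\le\epsilon}|z|^2\nu_i(dz)+C_\epsilon(h+u^2).
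$$

Letting $n\to\infty$ and then $\epsilon\to0$ shows that the left-hand side tends to zero. The map $\psi_K$ is $1$-Lipschitz and bounded by $K$, and $K\to\infty$. Thus, locally uniformly in $\mu$,

$$
\mathbb E|\psi_K(\varepsilon_j-\mu)-(a_i\xi_j-\mu)|^2\to0.\tag{4.14}
$$

Let $\mu^{(n)}$ minimize the convex coercive function $\mu\mapsto\mathbb E\rho_K(\varepsilon_j-\mu)$. By (4.14), its gradient tends to $\mu$ locally uniformly, so $\mu^{(n)}\to0$. Put $\tilde\varepsilon_j=\varepsilon_j-\mu^{(n)}$. Then $\psi_K(\tilde\varepsilon_j)-a_i\xi_j$ is centered and tends to zero in $L^2$.

Put $B_i=(e^{hA_i}-I)/h$ and $\mathbf y_j=(n_i^{-1/2},y_j^\top)^\top$. We have $\sum_j\mathbf y_j^{\otimes2}=I$, and hence $|\mathbf y_j|\le1$. An affine change of parameters writes the argument of $\rho_u$ in (3.1) as $\sqrt h\,(\tilde\varepsilon_j-\Theta\mathbf y_j)$. The last $d$ columns of $\Theta$ equal $(B-B_i)L_i$.

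Let $\mathbf S=\sum_j\psi_K(\tilde\varepsilon_j)\mathbf y_j^\top$. For $\|\Theta\|\le K/2$,

$$
\Big|\sum_j\{\rho_K(\tilde\varepsilon_j-\Theta\mathbf y_j)-\rho_K(\tilde\varepsilon_j)\}+\operatorname{tr}(\Theta^\top\mathbf S)-\tfrac12\|\Theta\|_F^2\Big|\le\|\Theta\|^2\sum_j|\mathbf y_j|^2\mathbf 1_{\{|\tilde\varepsilon_j|>K/2\}}.
$$

By (4.12), the last sum is $o_p(1)$ and $\mathbf S=O_p(1)$. Convexity then shows that every minimizer satisfies $\widehat\Theta=\mathbf S+o_p(1)$. A second use of (4.12) gives

$$
(\widehat B_i-B_i)L_i=a_i\Xi_i+o_p(1).\tag{4.15}
$$

Moreover, $\sum_j|\widehat r_j/\sqrt h-\tilde\varepsilon_j|^2=\|\widehat\Theta\|_F^2=O_p(1)$. Therefore $n_i^{-1}\sum_j|\psi_K(\widehat r_j/\sqrt h)-a_i\xi_j|^2\xrightarrow{p}0$, which proves $\widehat\Sigma_i\xrightarrow{p}\Sigma_i$.

*Step 4: the matrix logarithm.* By (4.7) and Lemma A.4,

$$
\|L_i^{-1}\|\xrightarrow{p}0,\qquad h\|L_i^{-1}A_iL_i\|\xrightarrow{p}0.\tag{4.16}
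$$

Thus $h\widehat B_i$ and $hL_i^{-1}B_iL_i$ are both $o_p(1)$. Telescoping the powers in the logarithmic series gives

$$
(\widehat A_i-A_i)L_i=\sum_{r\ge1}\frac{(-1)^{r-1}}r\sum_{s=0}^{r-1}(h\widehat B_i)^{r-1-s}\,(\widehat B_i-B_i)L_i\,(hL_i^{-1}B_iL_i)^s.
$$

The terms with $r\ge2$ sum to $o_p(1)$. Hence

$$
\mathbb T_i=\Xi_i+o_p(1),\tag{4.17}
$$

and (3.2) follows from Step 2. ∎

### 4.3. Proof of Theorem 3.2(ii)

We average out the rotations and then find a linear functional of $(\mathbb T_i)$ with a Dickey–Fuller-type limit.

Let $a=\operatorname{chol}P^{-1}$. Replacing $X$ by $a^{-1}X$ leaves $y_j$ and $\xi_j$ unchanged. In computing them, we may therefore assume that $a=I$ and that every $A_i$ is skew-symmetric. Then $X_t=\Phi_t\widetilde W_t$, where $\Phi_t$ is orthogonal and $\widetilde W_t=X_0+\int_0^t\Phi_s^\top dW_s$ is a Brownian motion.

*Step 1: averaging.* For $r=1,2$, consider the functions $f(x,i)$ that are homogeneous polynomials of degree $r$ in $x$. Give this finite-dimensional space the $L^2$ inner product of the uniform measure on the sphere times $\pi$. Define

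$$
\mathcal Gf(x,i)=\langle A_ix,\nabla f(x,i)\rangle+\sum_{i'}q_{ii'}f(x,i').
$$

The first term is skew-adjoint, so

$$
\langle\mathcal Gf,f\rangle=-\tfrac12\sum_{i\ne i'}\pi_iq_{ii'}\|f(\cdot,i)-f(\cdot,i')\|^2.
$$

Hence $\mathcal G$ and its adjoint have the same kernel. It consists of the polynomials that do not depend on $i$ and are invariant under every $e^{tA_i}$. By irreducibility, the kernel is spanned by $|x|^2$ when $r=2$. When $r=1$, it is zero for $d\ge2$ and is spanned by $x$ for $d=1$.

Every $f$ is thus the sum of its projection onto this kernel and some $\mathcal Gg$. Itô's formula gives $\int_0^T\mathcal Gg(X_t,Z_t)\,dt=O_p(T^{(r+1)/2})$. Apply this to the coordinates of $x$ and $x^{\otimes2}$, multiplied by the indicator of regime $i$. Replacing $\mathbf 1_{\{Z_t=i\}}X_t$ by its sampled version has integrated mean square error $O(hT^2)$. We obtain

$$
T^{-1/2}(\bar x_i-\bar w)\xrightarrow{p}0,\qquad T^{-2}G_i-\pi_i\varsigma_TI\xrightarrow{p}0,\qquad\varsigma_T=\frac1{dT^2}\int_0^T|\widetilde W_t-\bar w|^2dt.
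$$

Here $\bar w=T^{-1}\int_0^T\widetilde W_t\,dt$ if $d=1$, and $\bar w=0$ otherwise.

*Step 2: the limit.* Step 1 shows that $TL_i^{-1}$, $L_i/T$ and $\bar x_i/\sqrt T$ are tight. This gives (4.16). Since $\mathbb E[|x_j|^2\mid Z]\le CT$, direct moment bounds give (4.12). Steps 3 and 4 of Section 4.2 therefore apply, and (4.17) holds. It follows that

$$
\sum_i\sqrt{\pi_i}\operatorname{tr}\mathbb T_i=\frac{\int_0^T\langle\widetilde W_t,d\widetilde W_t\rangle-\langle\bar w,\widetilde W_T-\widetilde W_0\rangle}{T\sqrt{\varsigma_T}}+o_p(1).
$$

By Brownian scaling, the limit law is that of the same ratio with $T=1$ and $\widetilde W_0=0$.

For $d\ge2$, the numerator is $(|\widetilde W_1|^2-d)/2$. It is negative with probability $\mathbb P(\chi_d^2<d)>1/2$. For $d=1$, the numerator is $-\frac12-\widetilde W_1(\bar w-\widetilde W_1/2)$, and the two factors are independent centered Gaussian variables. It is again negative with probability greater than $1/2$. The limit is not centered Gaussian, so (3.2) fails. ∎

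### 4.4. Proof of Corollary 3.3

(i) The first limit follows from (3.2). By (4.11) and (4.17), the $t$-ratio equals $\operatorname{tr}(F_i^\top\Xi_i)+o_p(1)$, where

$$
F_i=\frac{a_i^\top v\,\{(L_i^0)^{-1}w\}^\top}{|a_i^\top v|\,|(L_i^0)^{-1}w|}.
$$

This matrix is $\mathcal H_0$-measurable and has Frobenius norm one. Apply (4.13) to its real multiples.

(ii) Both $\|\mathbb T_i\|$ and its reciprocal are tight. It is therefore enough to show that $\log\lambda/\log T\xrightarrow{p}2/(\kappa\wedge2)$ for the extreme eigenvalues $\lambda$ of $G_i$. If $\kappa>2$, then $G_i/T$ has a positive definite limit. If $\kappa\le2$, the lower bound follows from (4.1) and (4.10). For the upper bound, take $0<p<\kappa$. Then

$$
\mathbb E[\operatorname{tr}G_i\mid Z]\le C\sum_kU_k^2\le C\Big(\sum_kU_k^p\Big)^{2/p}=O_p(T^{2/p}).
$$

(iii) Put $E=(\widehat B_i-B_i)L_i=O_p(1)$. Up to a shift that does not depend on $j$, we have $\widehat r_j/\sqrt h=\varepsilon_j-Ey_j$. The shift does not affect the modulus. Since $\sum_jy_j=0$ and $\sum_j|y_j|^2=d$, Taylor's formula gives

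$$
\sum_j\big\{e^{\mathrm i\langle v_n,\varepsilon_j-Ey_j\rangle}-e^{\mathrm i\langle v_n,\varepsilon_j\rangle}\big\}=-\mathrm i\,v_n^\top E\sum_j\big\{e^{\mathrm i\langle v_n,\varepsilon_j\rangle}-\mathbb Ee^{\mathrm i\langle v_n,\varepsilon_j\rangle}\big\}y_j+O(\|E\|^2).
$$

The right-hand side is $O_p(1)$ by (4.12). ∎

### 4.5. Proof of Theorem 3.4

Give $\theta=(\theta_i)$, $\theta_i=(b_i,A_i)\in\mathbb R^{d\times(d+1)}$, a nondegenerate Gaussian prior $\Pi$. Reveal the jump martingale in (1.1) together with the continuous record. Given $Z$ and this martingale, the model is a diffusion with affine drift. By Girsanov's theorem, its log-likelihood is quadratic in $\theta$, with quadratic part

$$
-\frac12\sum_i\operatorname{tr}(\Sigma_i^{-1}\theta_i\boldsymbol\Gamma_i^c\theta_i^\top),\qquad\boldsymbol\Gamma_i^c=\int_0^T\mathbf 1_{\{Z_t=i\}}\binom1{X_t}^{\otimes2}dt.
$$

The posterior is therefore Gaussian.

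By Remark 2.4, $A\in\mathcal O$ for $\Pi$-almost every $\theta$. Hence (4.7) and the conclusion of Lemma A.4 hold under the joint law of parameter and data. The posterior precision is then the quadratic form $\sum_i\operatorname{tr}(\Sigma_i^{-1}\theta_i\boldsymbol\Gamma_i\theta_i^\top)$, up to a uniform factor $1+o_p(1)$.

Minimizing this form over the $b_i$ gives $\sum_i\|a_i^{-1}A_iL_i\|_F^2$. Thus the posterior covariance of $(a_i^{-1}A_iL_i)_{i\in S}$ is $I+o_p(1)$. Let $p_n(\theta)$ be the probability in the theorem. Anderson's inequality, applied to the posterior, yields

$$
\limsup_n\int p_n\,d\Pi\le\mathbb P(\chi^2_{md^2}\le r).
$$

By Fatou's lemma, the same bound holds for $\int\liminf_np_n\,d\Pi$. Let $\Pi$ shrink to a Lebesgue point of $\liminf_np_n$. This proves the inequality. The last assertion follows from Theorem 3.2(i). ∎

## Appendix A. Preliminary lemmas

### A.1. Random matrix products

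Estimates of the following kind are classical for i.i.d. products; see Bougerol and Lacroix (1985). Here the continuous holding times allow a direct proof without a proximality assumption.

**Lemma A.1 (Directional spreading).** *Let $A^\star$ be irreducible. There are $c,C,\delta>0$ such that, for all $A$ near $A^\star$, all unit vectors $x$, all $i,i'\in S$ and all $t,\epsilon,R>0$:*

*(i) $\mathbb P_i\big(\sup_{s\le t}|\Phi_sx|\le\epsilon\sup_{s\le t}\|\Phi_s\|\big)\le C\epsilon^\delta$;*

*(ii) $\mathbb P_i(|\Phi_tx|\ge cR)\ge c\,\mathbb P_{i'}(\|\Phi_t\|\ge R)$;*

*(iii) $\mathbb P_{i'}\big(\lambda_{\min}\big(\int_0^1\mathbf 1_{\{Z_s=i\}}(\Phi_sx)^{\otimes2}ds\big)\ge c\big)\ge c$.*

*Proof. Step 1: spanning words.* For a word $\mathsf w=(i_1,\dots,i_r)$, put $g_{\mathsf w}(\tau)=e^{\tau_rA_{i_r}}\cdots e^{\tau_1A_{i_1}}$. Call the word *rich* if it contains every word of length $d-1$ as a subsequence.

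The span of products of at most $k$ exponentials applied to $x$ grows strictly with $k$ until it is invariant. For irreducible $A$ and a rich word, the vectors $g_{\mathsf w}(\tau)x$, $\tau\in\mathbb R^r$, therefore span $\mathbb R^d$.

Fix a rich word that $Z$ can follow from $i$, and after which it can jump to $i'$. Let $E_{ii'}$ be the event that it does so, with each of the $r$ holding times at most $1/r$. Let $\sigma\le1$ be the time of the final jump. Given $E_{ii'}$, the holding times have a bounded density.

*Step 2: a small-ball bound.* For unit vectors $v$ and $x$, the function $F(\tau)=\langle v,g_{\mathsf w}(\tau)x\rangle$ is analytic and not identically zero. At each $(\tau,v,x,A^\star)$, some directional derivative of $F$ of some order $q\ge0$ is therefore nonzero. It stays bounded away from zero on a neighborhood.

We use the one-dimensional sublevel estimate: if $|f^{(q)}|\ge c$ on an interval, with $q\ge1$, then the set $\{|f|\le\epsilon\}$ has length at most $C_q(\epsilon/c)^{1/q}$ (see Carbery, Christ and Wright, 1999). Fubini's theorem and a finite cover give, uniformly for $A$ near $A^\star$,

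$$
\mathbb P_i\big(|\langle v,\Phi_\sigma x\rangle|\le\epsilon\mid E_{ii'}\big)\le C\epsilon^\delta.\tag{A.1}
$$

*Step 3: proof of (ii).* Given $E_{ii'}$, the matrix $\widetilde\Phi_t=\Phi(\sigma+t,\sigma)$ is independent of the past and has the law of $\Phi_t$ under $\mathbb P_{i'}$. If $v$ is its top right singular vector, then

$$
|\Phi_tx|\ge e^{-\omega\sigma}|\Phi_{\sigma+t}x|\ge e^{-\omega\sigma}\|\widetilde\Phi_t\|\,|\langle v,\Phi_\sigma x\rangle|.\tag{A.2}
$$

Now use (A.1) with $C\epsilon^\delta=1/2$.

*Step 4: proof of (i).* Let $\ell$ be the first integer for which the path shifted by $\ell$ belongs to $E_{Z_\ell1}$. It has a geometric tail. Let $\sigma\le\ell+1$ now be the stopping time at which this word is completed. Choose $s\le t$ to maximize $\|\Phi(\sigma+s,\sigma)\|$, and let $v$ be the top right singular vector of this matrix. By the strong Markov property, $v$ is independent of the path up to $\sigma$.

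We have $\sup_{s'\le t}\|\Phi_{s'}\|\le e^{\omega\sigma}\|\Phi(\sigma+s,\sigma)\|$. By (A.2) at time $s$, the ratio of the two suprema in (i) is at least

$$
e^{-3\omega(\ell+1)}\,|\langle v,\Phi(\sigma,\ell)x'\rangle|,\qquad x'=\Phi_\ell x/|\Phi_\ell x|.
$$

The geometric tail and (A.1) prove (i), with a smaller $\delta$.

*Step 5: proof of (iii).* Take a word that $Z$ can follow from $i'$ and that consists of $d$ rich words, each followed by the letter $i$. Let $g_1,\dots,g_d$ be the partial products up to these $d$ letters. By Step 1, the times can be chosen successively so that $g_1x,\dots,g_dx$ are linearly independent.

The analytic function $\det(g_1x,\dots,g_dx)$ is therefore nonzero almost everywhere. So the matrix in (iii) is almost surely positive definite when $Z$ completes this word before time one. The expectation of $\lambda_{\min}\wedge1$ is thus positive. It is continuous in $(x,A)$, and compactness gives (iii). ∎

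The next lemma is the only place where neutrality is excluded. For related results, see Arnold, Kliemann and Oeljeklaus (1986) on moment Lyapunov exponents, and Protasov and Voynov (2017) on semigroups with constant spectral radius.

**Lemma A.2 (No flat moment exponent).** *If $A\in\mathcal O$, then $\Lambda(p)>0$ for every $p>\kappa$.*

*Proof.* Suppose that $\Lambda(p)\le0$ for some $p>\kappa$. By convexity, $\Lambda\le0$ on $[0,p]$. It vanishes on $(\kappa,p]$, and hence on all of $[0,p]$.

*Step 1: harmonic functions.* Let $q>0$ satisfy $\Lambda(q)=0$. Then $M_t(q)\ge1$. The quantity $\min_{i,|x|=1}\mathbb E_i|\Phi_tx|^q$ is supermultiplicative and at most $M_t(q)$, so it is at most one. By Lemma A.1(ii), it is at least $cM_t(q)$.

The functions $\mathbb E_i|\Phi_tx|^q$ are therefore equicontinuous on the sphere, and are bounded above and away from zero. A subsequence of their time averages converges uniformly. The limit $f_q(x,i)$ is continuous, homogeneous of degree $q$ and comparable to $|x|^q$. It satisfies $\mathbb E_if_q(\Phi_tx,Z_t)=f_q(x,i)$.

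*Step 2: equality in Jensen's inequality.* Suppose that $\Lambda(q)=\Lambda(2q)=0$. Rescale $f_{2q}$ so that $f_{2q}/f_q^2$ has minimum one, attained at $(x,i)$ with $|x|=1$. Then

$$
f_q(x,i)^2=\mathbb E_if_{2q}(\Phi_tx,Z_t)\ge\mathbb E_if_q(\Phi_tx,Z_t)^2\ge f_q(x,i)^2.
$$

So $f_q(\Phi_tx,Z_t)$ is almost surely constant. Let $\mathcal S$ be the semigroup of all $g_{\mathsf w}(\tau)$ with nonnegative times. For $g\in\mathcal S$ of total time $t>0$, the pair $(g,1)$ is in the support of $(\Phi_t,Z_t)$, since arbitrarily short connecting visits can be inserted. Hence

$$
f_q(gx,1)=f_q(x,i)\qquad\text{for all }g\in\mathcal S.\tag{A.3}
$$

*Step 3: compactness.* Take $q=p/2$. By (A.3), the orbit $\mathcal Sx$ is bounded and bounded away from zero. It spans $\mathbb R^d$, so $c\le\|g\|\le C$ on $\mathcal S$. Thus $\Lambda\equiv0$, and (A.3) also holds for $q=2$, with a possibly different $x$.

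Now $f_2(\cdot,1)$ is a positive definite quadratic form. So (A.3) is analytic in the times and extends to negative times. The group generated by $\mathcal S$ has a bounded spanning orbit, and therefore has compact closure. Averaging an inner product over this closure shows that $A$ is neutral. This is a contradiction. ∎

### A.2. Amplification and excitation

Block $k$ is the interval $[k,k+1]$, where $0\le k<\bar T$. Let $\Gamma_{i,k}=h\sum x_j^{\otimes2}$, summed over $j\in\mathcal J_i$ with $[t_{j-1},t_j]\subset[k,k+1]$.

**Lemma A.3.** *Suppose Assumptions 2.1 and 2.2 hold and $A^\star\in\mathcal O$.*

*(i) Fix $p>\kappa(A^\star)$. For $R\ge2$ there is a positive integer $s=s(R)\le C\log R$ such that, for all $A$ near $A^\star$ and all $x,i$,*

$$
\mathbb P_i(|\Phi_sx|\ge R|x|)\ge cR^{-p},\qquad\mathbb P_{x,i}(|X_{s+1}|\ge R)\ge cR^{-p}.
$$

*The constants and the neighborhood may depend on $p$, but not on $R$.*

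*(ii) There are $c_0\in(0,1)$ and $C_0$ with the following property. Call block $k$ $i$-good if $\lambda_{\min}(\Gamma_{i,k})\ge c_0|X_k|^2-C_0$. For large $n$ and $A$ near $A^\star$, this event has probability at least $c_0$ given $\mathcal F_k$.*

*Proof.* (i) Under $A^\star$,

$$
e^{t\Lambda(p)}\le M_t(p)\le1+p\omega t\max_i\sup_{R\ge1}R^p\,\mathbb P_i(\|\Phi_t\|\ge R).
$$

By Lemma A.2, the supremum is unbounded as $t$ runs over the integers. By Lemma A.1(ii), there are then an integer $s_0$ and a number $R_0>1$ such that

$$
\mathbb P_i(|\Phi_{s_0}x|\ge3R_0|x|)\ge2R_0^{-p}\qquad\text{for all }x,i.
$$

Near $A^\star$, the same holds with $2R_0$ in place of $3R_0$. Iterating $\lceil\log R/\log R_0\rceil$ times proves the first bound.

Next, $\mathbb E_{x,i}[|X_{s_0}-\Phi_{s_0}x|^2\mid Z]\le C$. By Chebyshev's inequality, there is $R_1\ge1$ such that $\mathbb P_{x,i}(|X_{s_0}|\ge R_0|x|)\ge R_0^{-p}$ whenever $|x|\ge R_1$. Anderson's inequality gives $\mathbb P_{x,i}(|X_1|\ge R_1)\ge c$ for all $x$. The same iteration proves the second bound.

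(ii) Write $x_j=\Phi(t_{j-1},k)X_k+Y_j$. Within the block, $\mathbb E[h\sum_j|Y_j|^2\mid\mathcal F_k]\le C$. For a unit vector $v$,

$$
\langle v,x_j\rangle^2\ge\tfrac12\langle v,\Phi(t_{j-1},k)X_k\rangle^2-|Y_j|^2.
$$

The Riemann sum of the noiseless terms differs from the corresponding integral by at most $Ch(1+J_k)|X_k|^2$, where $J_k$ is the number of switches in the block. Lemma A.1(iii) and Markov's inequality give the claim. ∎

### A.3. Discretization

The errors must be bounded relative to the information in each direction, since we have not shown that $G_i$ has a tight condition number.

**Lemma A.4.** *Suppose Assumptions 2.1 and 2.2 hold, the sequence $A^{(n)}$ is bounded, and $\lambda_{\min}(\boldsymbol\Gamma_i)\xrightarrow{p}\infty$. Then $\boldsymbol\Gamma_i^c\sim\boldsymbol\Gamma_i$ and $h\|L_i^{-1}A_iL_i\|\xrightarrow{p}0$.*

*Proof.* Fix a large $r$. With probability $1-O(rhT)\to1$, every sojourn of $Z$ in $[0,T]$, including the first and the last, has length at least $rh$. Cut the sojourns in regime $i$, measurably in $Z$, into pieces $[s,s+\ell)$ with $rh\le\ell\le2rh$. On each piece write

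$$
\mathbf x_t:=\binom1{X_t}=e^{(t-s)\mathbf A}\mathbf x_s+\binom0{Y_t},\qquad\mathbf A=\begin{pmatrix}0&0\\b_i&A_i\end{pmatrix}.
$$

We have $\mathbb E[|Y_t|^2\mid Z]\le Crh$. Over all pieces, both the integral and the Riemann sum of $|Y_t|^2$ are therefore $O_p(rhT)=o_p(1)$.

For $\mathbf v\in\mathbb R^{d+1}$, put $f(\tau)=\langle\mathbf v,e^{\tau\ell\mathbf A}\mathbf x_s\rangle$ on $[0,1]$. By the Cayley–Hamilton theorem, $f$ solves a monic linear differential equation of order $d+1$ with bounded constant coefficients. Compactness of the coefficients and of normalized initial data gives

$$
\|f\|_\infty+\|f'\|_\infty\le C\|f\|_{L^2},
$$

with $C$ independent of $r$, $\mathbf v$ and $\mathbf x_s$.

The rescaled grid has step $h/\ell\le1/r$, and at most one of its points is lost to a switch. The Riemann sum of $f^2$ therefore has relative error at most $C/r$. The Riemann sum of $(hf'/\ell)^2$ is at most $Cr^{-2}\|f\|_{L^2}^2$.

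Sum over the pieces and restore $Y$ by the triangle inequality. Its squared contribution is $o_p(1)|\mathbf v|^2=o_p(1)\,\mathbf v^\top\boldsymbol\Gamma_i\mathbf v$. Letting $n\to\infty$ and then $r\to\infty$ gives $\boldsymbol\Gamma_i^c\sim\boldsymbol\Gamma_i$ and, uniformly in $\mathbf v$,

$$
h^2\,\mathbf v^\top\mathbf A\boldsymbol\Gamma_i\mathbf A^\top\mathbf v\le o_p(1)\,\mathbf v^\top\boldsymbol\Gamma_i\mathbf v.
$$

Take $\mathbf v=(-v^\top\bar x_i,v^\top)^\top$. The quadratic form on the right becomes $v^\top G_iv$. The form on the left is $h\sum_j\langle v,A_ix_j+b_i\rangle^2$, which is at least $v^\top A_iG_iA_i^\top v$. Hence $h^2A_iG_iA_i^\top\le o_p(1)G_i$, which is the second assertion. ∎
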